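# Quantum Communication Over a Pauli Relay Channel When the Sender Overhears the Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relay model of Ilin and Pereg, a relay observes the i.i.d. Pauli errors of a qubit channel and describes them to the receiver at rate $R_0$. We ask what happens when the sender also hears this description before encoding. Above a threshold in $R_0$, the unassisted quantum capacity then equals the entanglement-assisted quantum rate. We determine the threshold for every qubit Pauli channel, with a converse valid for arbitrary codes. For depolarizing noise with parameter $q\le(5-\sqrt5)/3$, it lies $3q\log\varphi$ below the error entropy, where $\varphi$ is the golden ratio. If only the receiver listens and $0<q<1$, equality requires the full error entropy. When the total error probability is at most $1/2$, we also find an interval of lower relay rates on which the capacity with overhearing is the Rains bound plus $R_0$. On both intervals, the same formulas give the two-way assisted capacity of the original relay channel. The capacity at other relay rates remains open in general.

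## I. Introduction

Shared entanglement and knowledge of the noise can both raise the rate of quantum communication. Ilin and Pereg [1] recently studied the second resource through a relay that sees the Pauli errors and has a classical link of rate $R_0$ to the receiver. They obtained the quantum capacity for dephasing noise. For depolarizing noise, and for independent bit and phase flips, they assumed unlimited entanglement and obtained the classical capacity
$$C_{\rm EA}=\min\{2,\;2-H(p)+R_0\},$$
where $p$ is the error distribution. By teleportation, this amounts to $C_{\rm EA}/2$ qubits per channel use.

Can the relay make the entanglement unnecessary? We show that the answer depends on who is listening. For classical modulo-additive noise, letting the sender hear the description as well does not change the capacity (see [2]). For Pauli noise it can, and it leads to exact formulas at every noise level.

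No comparable formula is known without a relay. The quantum capacity of the depolarizing channel was determined only recently, and only at low noise [3], [4]. Its two-way assisted capacity is unknown. Barber and Pirandola [5] proved that it lies strictly below the Rains bound [6] whenever the channel is noisy and not entanglement breaking.

Help from the environment at unlimited rate was studied in [7], [8]. Eisert et al. [9] related classical information about a mixture to its distillable entanglement, and Shirokov [10] studied when entanglement fails to increase the classical capacity. To our knowledge, the question above has not been considered.

In our scheme, the relay uses part of its message to select the quantum code. It marks positions at which the remaining noise looks like a measurement in a known basis, and the sender uses a classical code in that basis. The resulting quantum code is highly degenerate [11]: most of the uncertainty about the phases has no effect on the message. Our upper bounds on the capacity adapt standard entanglement measures. The new results are that these bounds are attained, and that no code attains the entanglement-assisted bound at a lower relay rate than ours.

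Section II defines the models and states the results. Section III gives the coding scheme, Section IV the converse, and Section V a discussion.

## II. Main Results

Logarithms are to base two, $h_2$ is the binary entropy, and $I(A\rangle B)=-H(A|B)$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We index the Hermitian Pauli operators $P_e$ by $e\in\mathbb F_2^2$, with $P_0$ the identity.

The $i$th channel use applies $P_{E_i}$, where $E_1,\dots,E_n$ are i.i.d. with distribution $p$. The relay computes a message $S\in[2^{nR_0}]$ from $E^n$ alone. Alice must transmit half of a maximally entangled state of dimension $2^{nQ}$ to Bob, with fidelity tending to one and no prior entanglement. We consider three capacities:

- $C_{\rm Q}$: only Bob receives $S$, as in [1].
- $C_{\rm Q}^{\rm bc}$: the relay broadcasts $S$ to both parties before Alice encodes.
- $C_{\rm Q}^{\leftrightarrow}$: only Bob receives $S$, after the transmission, but Alice and Bob have free two-way classical communication.

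They satisfy
$$C_{\rm Q}\le C_{\rm Q}^{\rm bc}\le C_{\rm Q}^{\leftrightarrow}.\tag{1}$$
For the second inequality, Alice sends halves of Bell pairs through the channel and Bob forwards $S$ to her. She then encodes and teleports through the noisy pairs, which reproduces the errors $E^n$.

All three capacities equal one for $R_0\ge H(p)$, so we assume $0\le R_0\le H(p)$.

### A. When Entanglement Is Unnecessary

For an error distribution $\mu$ and $a\neq0$, let
$$\delta_a(\mu)=1-\mu(0)-\mu(a)$$
be the probability that the error flips the eigenbasis of $P_a$. Call $\mu$ *$a$-invariant* if $\mu(e+a)=\mu(e)$ for all $e$. Such noise measures $P_a$ and sends the outcome through a binary symmetric channel, and $H(\mu)=1+h_2(\delta_a(\mu))$.

Set $\gamma(\mu)=H(\mu)-1$ if $\mu$ is $a$-invariant for some $a\ne0$, and $\gamma(\mu)=0$ otherwise. Define
$$m(p)=\max\Big\{\sum_{a\ne0}\lambda_a\gamma(\mu_a)\;:\;\lambda_a\ge0,\ \ \mu_a\text{ is $a$-invariant},\ \ \sum_{a\ne0}\lambda_a\mu_a\le p\Big\},\tag{2}$$
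where the last inequality is entrywise. Note that $m(p)>0$ exactly when $p$ has full support.

**Theorem 1.** *For every $p$ and $0\le R_0\le H(p)$, all three capacities are at most*
$$Q_{\rm EA}=1-\tfrac12\big(H(p)-R_0\big).\tag{3}$$
*Moreover,*
$$C_{\rm Q}^{\rm bc}=Q_{\rm EA}\iff R_0\ge R^*:=H(p)-2m(p),\tag{4}$$
$$C_{\rm Q}=Q_{\rm EA}\iff R_0\ge H(p)-2\gamma(p).\tag{5}$$
*In particular, $C_{\rm Q}^{\leftrightarrow}=Q_{\rm EA}$ for $R_0\ge R^*$.*

We evaluate the threshold for the noise models of [1] in Subsection IV-C. Let $\varphi=(1+\sqrt5)/2$. For depolarizing noise, $p=(1-\frac{3q}4,\frac q4,\frac q4,\frac q4)$, we have
$$R^*=\begin{cases}H(p)-3q\log\varphi,&0\le q\le\frac{5-\sqrt5}{3},\\[3pt] H(p)-2h_2\big(\frac{3q}2-1\big),&\frac{5-\sqrt5}{3}\le q\le1.\end{cases}\tag{6}$$
Here $\gamma(p)=0$ for $0<q<1$. Hence, without overhearing, $C_{\rm Q}<Q_{\rm EA}$ at every $R_0<H(p)$.

For independent bit and phase flips with $0<q_{\mathsf X},q_{\mathsf Z}\le\frac12$, let $t=q_{\mathsf X}(1-q_{\mathsf Z})+q_{\mathsf Z}(1-q_{\mathsf X})$. If $q_{\mathsf X}q_{\mathsf Z}/t\le\varphi^{-2}$, then
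$$R^*=h_2(q_{\mathsf X})+h_2(q_{\mathsf Z})-4t\,h_2(q_{\mathsf X}q_{\mathsf Z}/t).\tag{7}$$

### B. Attaining the Rains Bound

Let $w=1-p(0)$ be the total error probability. For $w\le\frac12$, the Rains bound of the channel without a relay is $1-h_2(w)$.

**Theorem 2.** *Let $0<w\le\frac12$ and $\delta'=\frac12-\frac1{2w}\max_{a\ne0}p(a)$. All three capacities are at most $1-h_2(w)+R_0$. Moreover,*
$$C_{\rm Q}^{\rm bc}=C_{\rm Q}^{\leftrightarrow}=1-h_2(w)+R_0\tag{8}$$
*whenever*
$$R_1:=h_2(w)-2w\ \le\ R_0\ \le\ R_2:=h_2(w)-2w\,h_2(\delta').$$

For depolarizing noise, $w=3q/4$ and $\delta'=1/3$.

## III. Achievability Proof

### A. Relay-Selected Codes

Write $p=\sum_u\lambda_u\mu_u$ as a finite mixture, and let $U$ be the corresponding label. Declare each label either *plain* or *coded*. For each coded label, choose an axis $a_u\neq0$ and a rate $0\le r_u\le1-h_2(\delta_u)$, where $\delta_u=\delta_{a_u}(\mu_u)$. We show that the following pair is achievable in the broadcast model:
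$$Q=\sum_{\rm plain}\lambda_u+\sum_{\rm coded}\lambda_ur_u,\qquad R_0=I(U;E)+\sum_{\rm plain}\lambda_uH(\mu_u)+\sum_{\rm coded}\lambda_ur_u.\tag{9}$$

*Classical codebook.* Fix $\varepsilon>0$. By the covering lemma [12], there is a list of $2^{n(I(U;E)+\varepsilon)}$ sequences $u^n$ such that, with probability tending to one, one of them is jointly typical with $E^n$.

At the positions with a coded label $u$, work in the eigenbasis of $P_{a_u}$. Up to a phase, the error on these positions is $\mathsf X^f\mathsf Z^\ell$ for binary vectors $f,\ell$. With a sufficiently small typicality tolerance, joint typicality implies the following:

- Label $u$ occurs $N_u\ge n(\lambda_u-\varepsilon)$ times.
- The errors at a plain label lie in a set of size at most $2^{n(\lambda_uH(\mu_u)+\varepsilon)}$.
- The vector $f$ at a coded label lies in a set $\mathcal F_u$ of size at most $2^{n(\lambda_uh_2(\delta_u)+\varepsilon)}$.

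These sets depend only on $u^n$.

*Quantum code.* For each typical codeword and each coded label, draw a uniformly random binary linear code of length $N_u$ and dimension $k_u=\lfloor n(\lambda_ur_u-3\varepsilon)\rfloor$. Let $G_u$ be its generator matrix. If $k_u\le0$, these positions are left unused.

Any fixed $f\in\mathcal F_u$ shares its syndrome with another member of $\mathcal F_u$ with probability at most $|\mathcal F_u|2^{k_u-N_u}\le2^{-n\varepsilon}$. We may therefore fix codes for which the syndromes identify the actual flip vectors with probability tending to one. The construction is of CSS type [13], with the phase correction supplied by the relay.

*1) Relay encoding.* The relay sends the index of a jointly typical codeword. It appends a description of the errors at the plain labels, and the $k_u$ bits $G_u\ell$ for each coded label.

*2) Encoding.* Alice places $\lfloor n(\lambda_u-\varepsilon)\rfloor$ message qubits directly on the positions of each plain label. At each coded label, she encodes $k_u$ qubits by $|x\rangle\mapsto|xG_u\rangle$.

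*3) Decoding.* Bob undoes the errors at the plain labels. At a coded label, the channel has produced
$$|x\rangle\mapsto(-1)^{xG_u\ell}\,|xG_u+f\rangle.$$
He measures the syndrome, which does not depend on $x$, and removes $f$. He then inverts the encoding and applies $\mathsf Z^{G_u\ell}$.

The message is recovered exactly unless the covering or the syndrome decoding fails. The rates are within $O(\varepsilon)$ of (9). For $R_0>0$, the excess relay rate is removed by leaving a small fraction of the positions unused. For $R_0=0$, the achievability claims of both theorems concern only a noiseless channel or a zero rate.

### B. The Entanglement-Assisted Rate

Let $R_0\ge R^*$, so that $m':=(H(p)-R_0)/2\le m(p)$. Scale down an optimizer of (2) until $\sum_a\lambda_a\gamma(\mu_a)=m'$. Use a coded label for each $a\ne0$, with axis $a$ and rate $r_a=1-\gamma(\mu_a)$. Assign the remaining probability mass to one plain label.

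Since $H(\mu_a)=1+\gamma(\mu_a)$, the relay rate in (9) is
$$H(p)-\sum_a\lambda_a\big(1+\gamma(\mu_a)\big)+\sum_a\lambda_a\big(1-\gamma(\mu_a)\big)=H(p)-2m'=R_0.$$
The quantum rate is $1-m'=Q_{\rm EA}$.

If $m'\le\gamma(p)$, every component of the mixture can be taken equal to $p$. Then $U$ is independent of $E$, and the labels can be fixed in advance. Alice needs no message, which proves achievability in (5).

### C. The Rains Bound

Define
$$p'(0)=\tfrac12,\qquad p'(a)=\frac{p(a)}{2w}\quad(a\ne0).\tag{10}$$
Then $p$ is a mixture of the error-free distribution, with weight $1-2w$, and $p'$, with weight $2w$. For this mixture,
$$I(U;E)=H(p)-2wH(p')=h_2(w)-2w.$$

Make the first label plain. Code the second along the most likely nonzero error, for which the flip probability is $\delta'$. For every $0\le r\le1-h_2(\delta')$, equation (9) gives
$$Q=1-2w+2wr,\qquad R_0=h_2(w)-2w+2wr.$$
Thus $Q=1-h_2(w)+R_0$ is achievable throughout $[R_1,R_2]$.

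## IV. Converse Proof

Let $M$ be the reference system and $\widehat M$ Bob's output. We use the following continuity bound [14]: if $\frac12\|\rho-\sigma\|_1\le\eta\le1$, then
$$|H(A|B)_\rho-H(A|B)_\sigma|\le2\eta\log\dim A+(1+\eta)\,h_2\!\Big(\frac\eta{1+\eta}\Big).\tag{11}$$
Together with data processing, it shows that reliable codes whose rates tend to $Q$ satisfy
$$I(M\rangle\widehat MS)\ge nQ-o(n).\tag{12}$$

### A. The Two Upper Bounds

By (1), it suffices to treat the two-way model. We may give $S$ to both parties at the start. Replace each channel use by teleportation through the Bell state $\Phi_{E_i}$ [15]. Given $S=s$, the protocol then consists of local operations and classical communication (LOCC) on
$$\omega^s=\sum_{e^n}\Pr(e^n|s)\,\Phi_{e^n}.$$

Squashed entanglement [16] and relative entropy of entanglement [17] do not increase under LOCC, and both are at least the coherent information. Hence the coherent information of the output is at most $\frac12I(A^n;B^n)_{\omega^s}$. It is also at most $D(\omega^s\|\tau)$ for every separable $\tau$.

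Averaging the first bound over $s$ and using (12) gives
$$nQ-o(n)\le n-\tfrac12H(E^n|S)\le nQ_{\rm EA}.$$

For the second bound, take $\tau=(\sum_ep'(e)\Phi_e)^{\otimes n}$ with $p'$ from (10). Each factor is a mixture of the separable states $(\Phi_0+\Phi_a)/2$. Averaging gives
$$nQ-o(n)\le I(S;E^n)+nD(p\|p')\le n\big(R_0+1-h_2(w)\big).$$
This proves (3) and completes the proof of Theorem 2.

### B. Necessity of the Thresholds

We show that a code achieving $Q_{\rm EA}$ induces a decomposition of the kind in (2). The key is a statement about one qubit, which does not depend on the dimension of the accompanying system.

**Lemma.** *Let $\omega$ be a state on a qubit $A$ and a finite-dimensional system $W$, and put $\omega_y=P_y\omega P_y$. Let $Y$ be uniform on $\mathbb F_2^2$, let $E\sim\mu$ be independent of $Y$, and let $\widetilde Y=Y+E$. Prepare $AW$ in the state $\omega_Y$, and set $g=I(Y;\widetilde Y|AW)$. Then, for every $b$,*
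$$F(\omega,\omega_b)\Big(1-\sum_e\sqrt{\mu(e)\mu(e+b)}\Big)\le4\sqrt g.\tag{13}$$

*Proof.* The Fawzi–Renner theorem [18] states that for every state $\rho_{123}$, there is a channel $\mathcal R_{2\to23}$ with $F(\rho_{123},\mathcal R(\rho_{12}))\ge2^{-I(1;3|2)/2}$. Apply it to the systems $Y$, $AW$ and $\widetilde Y$. Writing $\mu^y$ for the law of $y+E$, we obtain
$$\tfrac14\sum_yF\big(\mathcal R(\omega_y),\,\omega_y\otimes\mu^y\big)\ge1-g/2.$$
Each of the four fidelities is therefore at least $1-2g$.

Uhlmann's theorem implies $|F(\rho,\tau)-F(\sigma,\tau)|\le\sqrt{2-2F(\rho,\sigma)}$. Using monotonicity of the fidelity, and then this inequality twice,
$$F(\omega,\omega_b)\le F\big(\mathcal R(\omega),\mathcal R(\omega_b)\big)\le F(\omega,\omega_b)\,F(\mu^0,\mu^b)+4\sqrt g.$$
This is (13). ∎

Now suppose that $C_{\rm Q}^{\rm bc}=Q_{\rm EA}$. Take reliable codes whose rates tend to $Q=Q_{\rm EA}$.

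*1) Consequences of equality.* The overlap with the target state is linear in the state of $MA^n$. For each $s$, we may therefore replace that state by its best pure component $\psi^s$. Since $I(M\rangle B^nS)\le H(M|S)\le\log\dim M$, equation (12) and data processing give
$$H(M|S)=nQ+o(n),\qquad H(B^n|S)-H(MB^n|S)=nQ+o(n).\tag{14}$$

Let $Y^n$ be uniform and independent of $(E^n,S)$, and put $\widetilde Y^n=Y^n+E^n$. Let $V$ be the system $MA^n$ prepared in the state $P_{Y^n}\psi^SP_{Y^n}$. Define
$$\Delta=I(Y^n;\widetilde Y^n|VS).$$

Averaging over $Y^n$ depolarizes $A^n$ completely, so $H(Y^n|VS)=n-H(M|S)$. Given $\widetilde Y^n$, applying $P_{\widetilde Y^n}$ to $V$ produces the actual channel output. Since $\widetilde Y^n$ is independent of $(E^n,S)$,
$$H(Y^n|\widetilde Y^nVS)=H(E^n|MB^nS)=H(E^n|S)-H(MB^n|S).$$
The last step uses that $MB^n$ is pure given $(E^n,S)$. Thus
$$\Delta=n-H(M|S)-H(E^n|MB^nS).\tag{15}$$

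By (14), and because $H(E^n|S)\ge n(H(p)-R_0)=2n(1-Q)$,
$$\Delta+\big[n-H(B^n|S)\big]=2n(1-Q)-H(E^n|S)+o(n)\le o(n).$$
Both terms on the left are nonnegative. As $H(A^n|S)=H(M|S)$, we conclude that
$$\Delta=o(n),\qquad H(B^n|S)-H(A^n|S)\ge n(1-Q)-o(n).\tag{16}$$
Steps 2–4 use only (16).

*2) Reduction to single qubits.* We condition on a small random set of coordinates, a device familiar from correlation rounding [19].

Choose a positive integer $L=o(n)$ with $\Delta/L\to0$. Expand $\Delta$ by the chain rule over the $Y_i$ in a uniformly random order. Keep the first $L$ terms, and in the term for $Y_i$ keep only $\widetilde Y_i$ from $\widetilde Y^n$. Averaging shows that some set $T$ with $|T|<L$, and complement $J$, satisfies
$$\frac1{|J|}\sum_{i\in J}I(Y_i;\widetilde Y_i|VY_TS)\le\frac\Delta L\to0.\tag{17}$$

Let $g_{s,i}$ be the $i$th summand conditioned on $S=s$, and let $\mu_{s,i}$ be the law of $E_i$ given $s$. Knowing $Y_T$, we can undo $P_{Y_T}$. The qubits outside $T\cup\{i\}$ are completely depolarized. Hence $g_{s,i}$ is the quantity in the lemma, with
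$$W=MA_T,\qquad\omega=\psi^s_{A_iMA_T},\qquad\mu=\mu_{s,i}.$$

Let $\rho=\psi^s_{A_J}$, and expand it at position $i$:
$$\rho=\tfrac12\sum_bP_b\otimes\rho_{i,b},\qquad\rho_{i,b}=\mathrm{Tr}_{A_i}[P_b\rho].\tag{18}$$
The system $A_{J\setminus\{i\}}$ purifies $\omega$, so Uhlmann's theorem gives $F(\omega,\omega_b)=\|\rho_{i,b}\|_1$.

*3) Classification of positions.* Fix a small $\varepsilon>0$. For each $s$, let $J_{\rm bad}$ be the set of $i\in J$ with $4\sqrt{g_{s,i}}>\varepsilon^2$. By (17) and Markov's inequality, its expected size is $o(n)$.

At any other $i\in J$, call $b\ne0$ *active* if $\|\rho_{i,b}\|_1>\varepsilon$. For an active $b$, the lemma shows that $\mu_{s,i}$ and its shift by $b$ have fidelity at least $1-\varepsilon$. Their total variation distance is thus at most $\sqrt{2\varepsilon}$. Divide these positions into three sets, and define distributions $\nu_{s,i}$:

- $J_0$: no element is active. Put $\nu_{s,i}=\mu_{s,i}$.
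- $J_1$: exactly one element $a_i$ is active. Let $\nu_{s,i}$ be the average of $\mu_{s,i}$ and its shift by $a_i$. Then $\gamma(\nu_{s,i})=h_2(\delta_{a_i}(\mu_{s,i}))$.
- $J_2$: at least two elements are active. Let $\nu_{s,i}$ be uniform, so that $\gamma(\nu_{s,i})=1$.

On $T\cup J_{\rm bad}$, put $\nu_{s,i}=\mu_{s,i}$. In every case,
$$\tfrac12\|\nu_{s,i}-\mu_{s,i}\|_1\le\sqrt{2\varepsilon}.\tag{19}$$
For $J_2$, this holds because two active elements generate $\mathbb F_2^2$. The four shifts of $\mu_{s,i}$ then lie within $0,1,1,2$ times $\sqrt{2\varepsilon}$ of it, and their average is uniform.

*4) The entropy gain.* Fix $s$. For $i\in J_0$, let $\Lambda_i$ completely depolarize $A_i$. For $i\in J_1$, let it dephase $A_i$ in the eigenbasis of $P_{a_i}$.

The map $\Lambda_i$ deletes only inactive terms from (18), so $\|\rho-\Lambda_i\rho\|_1\le3\varepsilon$. It preserves the marginal on the other qubits. Applying (11) to the qubit $A_i$ gives
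$$D(\rho\|\Lambda_i\rho)=H(\Lambda_i\rho)-H(\rho)\le\zeta(\varepsilon),$$
where $\zeta$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.

The maps $\Lambda_i$ commute. If $\Lambda$ is any product of them, data processing gives
$$H(\Lambda_i\Lambda\rho)-H(\Lambda\rho)=D(\Lambda\rho\|\Lambda\Lambda_i\rho)\le\zeta(\varepsilon).$$
Applying all the maps therefore raises the entropy by at most $n\zeta(\varepsilon)$. In the resulting state, $A_{J_0}$ is maximally mixed and independent of the rest, and $A_{J_1}$ is classical. Let $Z$ be the outcome of measuring the axes $a_i$ on $A_{J_1}$. Entropy conditioned on a classical variable is nonnegative, so
$$H(A_J|S=s)\ge|J_0|+H(Z|S=s)-n\zeta(\varepsilon).\tag{20}$$

The same measurement on $B_{J_1}$ yields $Z$ plus a flip vector, whose $i$th bit equals one with probability $\delta_{a_i}(\mu_{s,i})$. Measuring in a basis cannot decrease entropy. By subadditivity,
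$$H(B_J|S=s)\le|J_0|+|J_2|+|J_{\rm bad}|+H(Z|S=s)+\sum_{i\in J_1}\gamma(\nu_{s,i}).\tag{21}$$

Subtract (20) from (21). Restoring the qubits in $T$ changes the difference by at most $2|T|$. Averaging over $s$ and using (16), we obtain
$$1-Q\le\frac1n\sum_{i=1}^n\mathbb E\,\gamma(\nu_{S,i})+\zeta(\varepsilon)+o(1).\tag{22}$$

*5) The broadcast threshold.* The average of $\mu_{S,i}$ over $S$ and $i$ is $p$. By (19), the average $\tilde p$ of $\nu_{S,i}$ is within $\sqrt{2\varepsilon}$ of $p$.

Assign an axis of invariance to each invariant $\nu_{s,i}$, and merge those with the same axis. Concavity of entropy shows that the first term on the right of (22) is at most $m(\tilde p)$.

The function $m$ is upper semicontinuous. Indeed, along any sequence $\tilde p\to p$, the optimizers in (2) have a subsequence converging to a feasible point for $p$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $1-Q\le m(p)$. By (3), this is $R_0\ge R^*$, which proves (4).

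*6) The receiver-only threshold.* If Alice does not hear the relay, a single pure component $\psi$ can be chosen for all $s$. Removing $S$ from the conditioning then leaves $H(M)$ and $H(A^n)$ unchanged. It cannot decrease $H(B^n)$, and by (15) it cannot increase $\Delta$.

Hence (16) holds with $S$ replaced by a constant. Steps 2–4 give (22) with every $\nu_i$ within $\sqrt{2\varepsilon}$ of $p$ itself. The function $\gamma$ is upper semicontinuous, since it is continuous and nonnegative on a closed set and zero elsewhere. Thus $1-Q\le\gamma(p)$. This proves (5) and completes the proof of Theorem 1. ∎

### C. Evaluation of the Threshold

Let $z_e\in(0,1]$ satisfy $z_0z_a+z_bz_c\le1$ for every ordering $(a,b,c)$ of the nonzero errors. For an $a$-invariant $\mu$ with flip probability $\delta$, Gibbs' inequality gives
$$h_2(\delta)\le-(1-\delta)\log(z_0z_a)-\delta\log(z_bz_c)=-2\sum_e\mu(e)\log z_e.$$
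Since $-\log z_e\ge0$, it follows that
$$m(p)\le-2\sum_ep(e)\log z_e.\tag{23}$$
In each case below, we match this bound with a feasible point of (2).

*Depolarizing noise, $q\le(5-\sqrt5)/3$.* Take $z_0=1$ and $z_a=\varphi^{-1}$. This is feasible because $\varphi^{-1}+\varphi^{-2}=1$, and it gives $m(p)\le2w\log\varphi$.

Conversely, use all three axes with $\delta=\varphi^{-2}$ and equal weights of total $2w/(1+\delta)$. This places mass $w/3$ on each nonzero error. It is feasible because the total weight is at most one in this range of $q$. Since $h_2(\delta)=(1+\delta)\log\varphi$, the bound is attained.

*Depolarizing noise, $q\ge(5-\sqrt5)/3$.* Use weights $1/3$ and $\delta=2w-1$, which gives $m(p)\ge h_2(\delta)$. The choice $z_a=\sqrt\delta$ and $z_0=(1-\delta)/\sqrt\delta\le1$ gives the same value in (23). This proves (6).

*Independent flips.* Put $\delta=q_{\mathsf X}q_{\mathsf Z}/t$, and take
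$$z_0=1,\qquad z_{\mathsf X}=z_{\mathsf Z}=1-\delta,\qquad z_{\mathsf Y}=\frac\delta{1-\delta}.$$
Two constraints hold with equality, and the third reduces to $\delta\le\varphi^{-2}$. Hence $m(p)\le2t\,h_2(\delta)$.

To attain this, use the axes $\mathsf X$ and $\mathsf Z$, both with flip probability $\delta$, and total weight $2t$. The mass on $\mathsf Y$ is $t\delta=p(\mathsf Y)$. Since $p(\mathsf X),p(\mathsf Z)\ge p(\mathsf Y)$, the weight can be split so as to match $p(\mathsf X)$ and $p(\mathsf Z)$. The unused mass on the identity is $(1-2q_{\mathsf X})(1-2q_{\mathsf Z})\ge0$. This proves (7).

## V. Summary and Discussion

We determined exactly when a rate-limited relay makes entanglement unnecessary for quantum communication over a qubit Pauli channel, both with and without overhearing. For depolarizing noise with $0<q\le2/3$ and $w=3q/4$, the capacity formulas are
$$C_{\rm Q}^{\rm bc}=C_{\rm Q}^{\leftrightarrow}=\begin{cases}1-h_2(w)+R_0,&R_1\le R_0\le R_2,\\[2pt]1-\frac12\big(H(p)-R_0\big),&R^*\le R_0\le H(p).\end{cases}$$
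The table compares them with the rate $1-H(p)+R_0$ of compress-forward followed by hashing, at the value $q=0.3$ plotted in [1].

| Relay rate | Capacity with overhearing | Compress-forward and hashing |
|---|---|---|
| $R_1=0.319$ | 0.550 | 0.193 |
| $R_2=0.356$ | 0.587 | 0.230 |
| $R^*=0.501$ | 0.688 | 0.375 |
| $H(p)=1.126$ | 1 | 1 |

The converse argument of [1] shows that a relay heard only by the receiver adds at most one qubit per bit. An overheard relay can add more. At $q=1/3$, the quantum capacity without a relay is zero by no-cloning. A broadcast of $h_2(1/4)-1/2\approx0.311$ bits raises it to exactly $1/2$ qubit.

For $q\le0.0592$, hashing is optimal without a relay [3]. The same converse and time sharing then give $C_{\rm Q}=1-H(p)+R_0$. In this range, for $R_0\ge R^*$, overhearing exactly halves the gap to the noiseless rate.

We have not determined the whole curve. For depolarizing noise with $0<q\le2/3$, time sharing between $R_2$ and $R^*$ comes within $0.08w$ of the smaller upper bound. The exact capacity on that interval, and at positive rates below $R_1$, remains open. We also do not know whether the interval in Theorem 2 is maximal for depolarizing noise, or whether two-way communication can reach $Q_{\rm EA}$ below $R^*$.
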